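\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M_0}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Kreiss norm minimization and unbounded transients]{Minimizing the Kreiss system norm can make transients unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kreiss system norm has been proposed as a design criterion for reducing transient peaks. We construct a third-order plant, with one critically tuned parameter, for which the peak tends to infinity along every sequence of controllers minimizing this norm over all orders. Approaching the optimal value $1$ within $\epsilon$ forces a peak of at least $c\sqrt{\log(1/\epsilon)}$, although a static gain keeps the peak below $1.01$. Under an additional $H_\infty$-constraint, divergence occurs for explicit second-order plants, and we find its exact order. The least peak at accuracy $\epsilon$ grows like $\log(1/\epsilon)$, and the best controllers of order at most $n_K$ have peaks growing like $n_K$. The linear factor in the Kreiss estimate for systems is therefore needed even for optimized closed loops of one fixed plant.
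\end{abstract}

\maketitle

\section{Introduction}
A stable linear system may amplify a disturbance considerably before damping it. When the system is the linearization of a nonlinear feedback loop, such {\it peaking} can carry trajectories out of the region of attraction \cite{SK}. Given a plant
\begin{equation}\label{plant}
\dot x=Ax+Bw+B_uu,\qquad z=Cx,\qquad y=C_yx,\qquad x\in\mathbb R^n,
\end{equation}
one therefore seeks a stabilizing controller $u=Ky$ for which the channel $G=T_{wz}(K)$, with impulse response $g$, has a small transient peak
$$
\cM(G)=\sup_{t\ge0}\overline\sigma(g(t)).
$$
As this quantity is awkward to optimize, Apkarian and Noll \cite{AN20,AN23} propose to minimize instead the Kreiss system norm
$$
\cK(G)=\sup_{\re s>0}\re(s)\,\overline\sigma(G(s)).
$$
For a controller of order $n_K$ they prove \cite[Thm.~2, Prop.~2]{AN23}
\begin{equation}\label{estimate}
\overline\sigma(CB)\le\cK(G)\le\cM(G)\le e\,(n+n_K)\,\cK(G).
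\end{equation}
A Kreiss-optimal controller of order $n_K$ thus has a peak within a factor $e(n+n_K)$ of the least one available at that order.

This guarantee weakens as the controller is given more states. One might hope that it is merely pessimistic, because (\ref{estimate}) covers all closed loops, while only the optimized ones matter in design. Can $e(n+n_K)$ be replaced, for those, by a constant depending on the plant alone?

We show that it cannot. For one third-order plant, whose output weight has a critical value, {\it every} minimizing sequence of the Kreiss norm over controllers of all orders satisfies $\cM\to\infty$. This happens while $\cK$ tends to the lower bound $\overline\sigma(CB)=1$, and although a static gain gives $\cM\le1.01$ (Theorem~\ref{thm1}). For the full-state criterion of \cite{AN20} we deduce a family of fourth-order plants in which the loss against a static gain is unbounded (Corollary~\ref{cor}).

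In applications the Kreiss objective comes with loop-shaping constraints \cite[Sect.~3]{AN23}. With one $H_\infty$-constraint we obtain divergence for explicit second-order plants, without critical tuning and with matching upper and lower bounds. Here the best controllers of order at most $n_K$ improve the Kreiss norm by exponentially small amounts as $n_K$ increases, while their peaks grow linearly (Theorem~\ref{thm2}).

The matrix version of (\ref{estimate}) is the Kreiss matrix theorem in the form of \cite{LT,Spijker}. Its sharpness has been studied in \cite{LT,Kraaijevanger,STW}, and recently for Kreiss constants close to $1$ in \cite{CTY}. These works select unfavorable matrices of increasing size. In our examples the data are fixed, and the unfavorable systems are selected by the optimization. Peaking can also be forced by demanding fast decay, with sharp orders given in \cite{QW}, but then all admissible controllers peak, which is not the case here.

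Closer in spirit are results on the complexity of optimal controllers. Their order can be arbitrarily large in $\ell^1$-design for first-order plants \cite{MB}, and infinite in mixed $H_2/H_\infty$-design \cite{Megretski}. Our lower bounds concern the transient peak itself. On the technical side, $\cK(G)$ is up to normalization the Bloch seminorm of a primitive of $G$. From the theory of that space we borrow M\"obius invariance \cite{RT}, and the idea of studying an extremal function through the set where its bound is attained \cite{CW,Bonk}.

Section~\ref{sect_programs} states the two synthesis programs. The unconstrained one is treated in Section~\ref{sect_pure} and the constrained one in Section~\ref{sect_mixed}. Section~\ref{sect_conclusion} discusses the scope of the examples. Two rational approximation arguments are placed in the appendices.

\section*{Notation}
We write $s=\xi+j\omega$ and $\Cp=\{s:\xi>0\}$. A holomorphic function is {\it real} if $f(\bar s)=\overline{f(s)}$. The set of stable real-rational functions of relative degree at least $k$ is $\cR_k$. The maximum singular value is $\overline\sigma$, and $\|\cdot\|_\infty$ is the $H_\infty$-norm. Controllers are real, proper and finite-dimensional, and stability means internal stability. The letters $c,\gamma$, with or without indices, denote positive constants.

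\section{Kreiss norm minimization}\label{sect_programs}
We study the program of \cite[Sect.~3]{AN23} with no structure imposed on the controller,
\begin{equation}\label{pure}
\begin{array}{ll}
\mbox{minimize}&\cK(T_{wz}(K))\\
\mbox{subject to}&K\mbox{ stabilizing,}
\end{array}
\end{equation}
and its variant with a weighted bound on the complementary sensitivity $T$,
\begin{equation}\label{mixed}
\begin{array}{ll}
\mbox{minimize}&\cK(T_{wz}(K))\\
\mbox{subject to}&K\mbox{ stabilizing},\quad\|WT\|_\infty\le1.
\end{array}
\end{equation}
In both examples $y=x_1+x_2$, where $x_1$ is a filtered version of $w$ and $x_2=Pu$ with $P$ scalar and unstable. In closed loop $x_2=-Tx_1$, with $T=PK/(PK-1)$. The following description of the achievable $T$ is standard; see \cite{DFT}.

\begin{lemma}\label{youla}
Let $P$ have relative degree one and no zeros in $\overline{\Cp}$, and let its poles be simple and in $\Cp$. As $K$ runs through the stabilizing controllers, $T$ runs through the functions in $\cR_1$ which equal $1$ at the poles of $P$. The controller is $K=-T/(P(1-T))$.
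\end{lemma}

\begin{proof}
The maps $1/(1-PK)$, $P/(1-PK)$ and $K/(1-PK)$ equal $1-T$, $P(1-T)$ and $-T/P$. They are stable and proper exactly under the stated conditions.
\end{proof}

We also use that multiplication by $1/(1+\tau s)$, $\tau\ge0$, increases neither $\cK$ nor $\cM$, and that by Plancherel's theorem every $Q\in\cR_1$ satisfies
\begin{equation}\label{plancherel}
\int_{-\infty}^\infty|Q(\xi+j\omega)|^2\,d\omega\le\frac{\pi\,\cM(Q)^2}{\xi},\qquad\xi>0.
\end{equation}

\begin{remark}
It is asked in \cite[Sect.~4.3]{AN23} whether $\overline\sigma(CB)<\cK(G)=\cM(G)$ can occur for stable $G$. It cannot. The function $\xi\,\overline\sigma(G(s))$ tends to $0$ uniformly as $\xi\to0$, and has upper limit $\overline\sigma(CB)$ as $|s|\to\infty$. If $\cK(G)>\overline\sigma(CB)$, the supremum is therefore attained at some $s\in\Cp$, and
$\cK(G)\le\int_0^\infty\xi e^{-\xi t}\,\overline\sigma(g(t))\,dt<\cM(G)$ because $g(t)\to0$.
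\end{remark}

\section{Unconstrained minimization}\label{sect_pure}

\subsection{A third-order plant}
For $b,\kappa>0$ consider an unstable oscillator whose measurement is corrupted by a slow disturbance:
\begin{equation}\label{P1}
\left\{
\begin{array}{l}
\dot x_1=-bx_1+w\\
\dot x_2=2x_2+x_3+u\\
\dot x_3=-2x_2+u
\end{array}\right.
\qquad y=x_1+x_2,\qquad z=\begin{bmatrix}x_1\\-\kappa x_2\end{bmatrix}.
\end{equation}
Here $\overline\sigma(CB)=1$, and $P(s)=(s+1)/(s^2-2s+2)$ has the poles $a:=1+j$ and $\bar a$.

\begin{theorem}\label{thm1}
There exists $b_0>0$ such that for every $b\in(0,b_0]$ there are $\kappa_*,c,\epsilon_0>0$ with the following properties for the plant {\rm(\ref{P1})}.
\begin{enumerate}
\item[(a)] For $\kappa\le\kappa_*$ the gain $K=-10$ is stabilizing and gives $\cM(T_{wz})\le1.01$.
\item[(b)] For $\kappa\le\kappa_*$ the optimal value of {\rm(\ref{pure})} is $1$. It is attained if $\kappa<\kappa_*$, and not if $\kappa=\kappa_*$.
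\item[(c)] Let $0<\epsilon\le\epsilon_0$ and $(1-\epsilon)\kappa_*\le\kappa\le\kappa_*$. For stabilizing controllers of any order,
$$
\cK(T_{wz})\le1+\epsilon\quad\Longrightarrow\quad\cM(T_{wz})\ge c\sqrt{\log(1/\epsilon)}.
$$
\end{enumerate}
In particular, for $\kappa=\kappa_*$ every minimizing sequence of {\rm(\ref{pure})} has $\cM(T_{wz})\to\infty$.
\end{theorem}

For $\kappa$ slightly below $\kappa_*$, global minimizers thus exist and attain the lower bound in (\ref{estimate}), yet all of them have large peaks. This contrasts with the matrix case, where Kreiss constant $1$ implies peak $1$.

The proof occupies the next three subsections. The idea is that a closed loop with a moderate peak comes close to its Kreiss bound only on a sparse set. This leaves a free frequency, and a resonance placed there improves the closed loop.

\subsection{Attainment of the lower bound}
Let $b\le1/4$. By Lemma~\ref{youla} the achievable closed loops are
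\begin{equation}\label{loops}
T_{wz}=\begin{bmatrix}1/(s+b)\\Q(s)\end{bmatrix},\qquad Q\in\cR_2,\qquad Q(a)=\frac{\kappa}{a+b},
\end{equation}
where $Q=\kappa T/(s+b)$. Hence $\cK(T_{wz})=1$ if and only if $\xi|Q(s)|\le\rho(s)$ on $\Cp$, where
$$
\rho(s)^2=1-\frac{\xi^2}{|s+b|^2}=\frac{\omega^2+2b\xi+b^2}{|s+b|^2}.
$$
Since $|s+b|\ge|s|$ and $\xi/|s+b|$ increases with $\xi$, we have
\begin{equation}\label{rho}
\max\Big\{\frac{|\omega|}{|s|},\frac b{|s+b|}\Big\}\le\rho(s)\le1,\qquad\rho(s+\delta)\le\rho(s)\quad(\delta\ge0).
\end{equation}

Let $\cQ$ be the set of all real holomorphic functions on $\Cp$, rational or not, with $\xi|Q|\le\rho$. By (\ref{rho}),
\begin{equation}\label{small}
\frac{bH(s)}{(s+b)^2}\in\cQ\quad\mbox{for every real holomorphic $H$ with }\|H\|_\infty\le1.
\end{equation}
The set $V=\{Q(a):Q\in\cQ\}$ is convex and symmetric about $0$, and it is compact by Montel's theorem. Taking $H=1$ and $H=1/(s+1)$ in (\ref{small}) shows that it spans $\mathbb C$ over $\mathbb R$. So $V$ is the unit ball of a norm $|\cdot|_V$ on $\mathbb C=\mathbb R^2$. We define the critical weight $\kappa_*>0$ by
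$$
\left|\frac{\kappa_*}{a+b}\right|_V=1.
$$

\begin{lemma}\label{attain}
For $0<\kappa<\kappa_*$ there exists $Q\in\cQ\cap\cR_2$ with $Q(a)=\kappa/(a+b)$.
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{appA}.
\end{proof}

\subsection{Existence of a free frequency}
Far out on the real axis the first component of (\ref{loops}) uses up almost all of the Kreiss bound. This forces $Q$ to be small in a wide sector.

\begin{lemma}\label{decay}
For $Q\in\cQ$ and $s\in\Cp$ with $|s|\ge2b$,
$$
\xi|Q(s)|\le2\left(\frac{2b}{|s|}\right)^{\xi/(2\pi|s|)}.
$$
\end{lemma}

\begin{proof}
By symmetry let $\arg s=\pi/2-\psi$ with $0<\psi\le\pi/2$, so that $\sin\psi=\xi/|s|$. Put $\theta_1=(\pi-\psi)/2$ and $f(\zeta)=\zeta Q(\zeta)$. In the sector $\zeta=re^{j\theta}$, $0\le\theta\le\theta_1$, we have $|f|\le1/\cos\theta_1$, and on its lower edge $|f(r)|\le\rho(r)\le\sqrt{2b/r}$. The function
$$
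v=\log\big(|f|\cos\theta_1\big)-\frac12\Big(1-\frac\theta{\theta_1}\Big)\log\frac{2b}r
$$
is subharmonic in the strip with coordinates $(\log r,\theta)$. It is nonpositive on both edges and bounded above by a multiple of $1+|\log r|$. By the Phragm\'en--Lindel\"of principle, $v\le0$. At $\zeta=s$ we have $1-\theta/\theta_1=\psi/(\pi-\psi)\ge(\sin\psi)/\pi$. It remains to note that $\xi|Q(s)|=|f(s)|\sin\psi$ and $\sin\psi\le2\sin(\psi/2)=2\cos\theta_1$.
\end{proof}

Taking $s=a$ shows that $\kappa_*\to0$ as $b\to0$. For $Q\in\cQ$ put
$$
E=\{s\in\Cp:\ |s|\ge1,\ \omega\ge0,\ \xi|Q(s)|\ge1/8\}.
$$
Since $2\pi\log16<18$, Lemma~\ref{decay} gives
\begin{equation}\label{tangential}
\xi\le\frac{18\,|s|}{\log(|s|/(2b))}\qquad(s\in E).
\end{equation}
We now fix $b_0\le1/4$ so small that for $b\le b_0$ we have $\kappa_*\le1/30$, and (\ref{tangential}) implies $\xi\le\omega/12$ on $E$. From here on $b\in(0,b_0]$ is fixed.

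\begin{lemma}\label{gap}
There is an absolute constant $\gamma_1\ge6$ with the following property. Let $Q\in\cQ\cap\cR_1$, $M\ge\max\{1,\cM(Q)\}$ and $R\ge\exp(\gamma_1M^2)$. Then there exists $\Omega\in[R,2R]$ such that
$$
|\omega-\Omega|\ge6(\xi+1)\quad\mbox{for all }s\in E\mbox{ with }\xi\ge R^{-8}.
$$
\end{lemma}

\begin{proof}
For $s\in E$ with $\xi\ge R^{-8}$ let $I_s$ be the open interval with center $\omega$ and radius $6(\xi+1)$. We keep only those $I_s$ which meet $[R,2R]$, and show that their union has measure less than $R$.

From $\xi\le\omega/12$ we get $I_s\subset(\omega/2-6,\,3\omega/2+6)$. As $R\ge e^6$, it follows that $R/2\le|s|\le5R$, and (\ref{tangential}) gives $\xi\le90R/\log R$. By the Vitali covering lemma there are disjoint intervals $I_{s_i}$ whose five-fold enlargements cover the union. Its measure is therefore at most $60\sum_i(\xi_i+1)$.

The discs $D_i$ with center $s_i$ and radius $\xi_i/2$ are disjoint, because their projections to the $\omega$-axis lie in the $I_{s_i}$. They are contained in the strip $R^{-8}/2\le\xi\le135R/\log R$. The sub-mean value inequality gives
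$$
\iint_{D_i}(\xi+1)|Q|^2\,d\xi\,d\omega\ge\frac{\xi_i+1}2\cdot\frac{\pi\xi_i^2}4|Q(s_i)|^2\ge\frac{\pi(\xi_i+1)}{512}.
$$
Summing and using (\ref{plancherel}), we find
$$
60\sum_i(\xi_i+1)\le60\cdot512\,M^2\Big(\frac{135R}{\log R}+\log(270R^9)\Big)\le\gamma_0M^2\frac R{\log R}
$$
with an absolute constant $\gamma_0$. Any $\gamma_1>\max\{6,\gamma_0\}$ will do.
\end{proof}

\subsection{Improving a closed loop with moderate peak}
We can now show that functions with a moderate peak stay away from the boundary of $V$.

\begin{proposition}\label{key}
There is $\gamma>0$, depending only on $b$, such that for $Q\in\cQ\cap\cR_1$ and $M\ge\max\{1,\cM(Q)\}$,
$$
|Q(a)|_V\le1-\exp(-\gamma M^2).
$$
\end{proposition}

\begin{proof}
Let $R=\exp(\gamma_2M^2)$, with $\gamma_2\ge\gamma_1$ to be chosen, and take $\Omega$ from Lemma~\ref{gap}. Put
$$
\varphi(s)=\frac{\Omega^2s^2}{(s+1)^2+\Omega^2},\qquad h(s)=-R\big(\varphi(s)^2+2\big),\qquad\delta=\tfrac12R^{-8}.
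$$
For $s\in\Cp$ with $\omega\ge0$ we have $|s|\le|s+1+j\Omega|$ and $|s|\le(1+\Omega)|s+1-j\Omega|$. Hence $|\varphi|\le\Omega^2(1+\Omega)\le12R^3$ and $|h|\le R^8$ on $\Cp$. We claim that
\begin{equation}\label{claim}
\xi|Q(s)|\,e^{\delta\re h(s)}\le\rho(s)\,e^{\delta/\xi}\qquad(s\in\Cp).
\end{equation}
By symmetry let $\omega\ge0$. The claim holds wherever $\re h\le1/\xi$, and this covers the following four cases.
\begin{enumerate}
\item If $\xi\le R^{-8}$, then $|h|\le1/\xi$.
\item If $|s|\le1$, then $|\varphi|^2\le\Omega^4/(\Omega^2-4)^2\le2$, so $\re h\le0$.
\item If $\omega\le\xi/3$, then $s^2$ and $(s+1)^2+\Omega^2$ both have argument in $[0,\pi/4]$. So $\re\varphi^2\ge0$ and $\re h\le0$.
\item If $s\in E$ and $\xi\ge R^{-8}$, then $\omega\ge12\xi$ and $\omega+\Omega\ge|\omega-\Omega|\ge6(\xi+1)$. Each of $s$ and $s+1\pm j\Omega$ therefore has argument within $1/6$ of $\pm\pi/2$. So $\arg\varphi$ is within $2/3<\pi/4$ of a multiple of $\pi$, and again $\re h\le0$.
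\end{enumerate}
At all remaining points $|s|>1$, $\omega>\xi/3$ and $s\notin E$. There $\rho>1/4$ by (\ref{rho}), while $\xi|Q|<1/8$ and $e^{\delta|h|}\le e^{1/2}<2$. This proves (\ref{claim}).

Now let $Q_\delta(s)=Q(s+\delta)\,e^{\delta h(s+\delta)}$. Applying (\ref{claim}) at $s+\delta$, and then $(1-v)e^v\le1$ and (\ref{rho}), gives
$$
\xi|Q_\delta(s)|\le\Big(1-\frac\delta{\xi+\delta}\Big)e^{\delta/(\xi+\delta)}\rho(s+\delta)\le\rho(s).
$$
Thus $Q_\delta\in\cQ$ and $|Q_\delta(a)|_V\le1$.

Since $a^4=-4$, we have $h(a+\delta)=2R+O(1/R)$. Moreover $|Q|\le1/\xi$, so $Q$ and $Q'$ are bounded near $a$ by absolute constants. Using $R^2\delta^2\le\delta$ we obtain
$$
Q_\delta(a)=(1+2R\delta)\,Q(a)+O(\delta)
$$
with an absolute implied constant. Consequently $(1+2R\delta)|Q(a)|_V\le1+\gamma_3\delta$, where $\gamma_3$ depends only on $b$. Choose $\gamma_2$ so that $e^{\gamma_2}\ge\gamma_3$. Then
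$$
|Q(a)|_V\le\frac{1+R\delta}{1+2R\delta}\le1-\frac{R\delta}2\le1-R^{-8},
$$
which is the assertion with $\gamma=8\gamma_2$.
\end{proof}

The next result passes from $\cK=1$ to $\cK\le1+\epsilon$. It allows a fast input filter, which is needed in Section~\ref{sect_full}.

\begin{proposition}\label{filtered}
There are $c,\epsilon_0>0$, depending only on $b$, such that the following holds. Let $0<\epsilon\le\epsilon_0$, $(1-\epsilon)\kappa_*\le\kappa\le\kappa_*$, and $F(s)=1/(1+\tau s)$ with $0\le\tau\le\epsilon$. Every stabilizing controller with $\cK(FT_{wz})\le1+\epsilon$ has $\cM(FT_{wz})\ge c\sqrt{\log(1/\epsilon)}$.
\end{proposition}

\begin{proof}
Let $\epsilon\le1$ and take $Q$ from (\ref{loops}). As $1-|F|^2\le2|1-F|\le2\epsilon|s|$, the hypothesis gives
$$
\xi^2|FQ|^2\le(1+\epsilon)^2-|F|^2(1-\rho^2)\le\rho^2+3\epsilon(1+|s|).
$$
Put $\eta=\epsilon^{1/4}$. From $|1+\eta s|\ge\max\{1,\eta|s+b|\}$ and (\ref{rho}) we get
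$$
\frac{1+|s|}{|1+\eta s|}\le\frac2\eta,\qquad\frac1{|1+\eta s|}\le\frac{\rho(s)}{\eta b}.
$$
It follows that
$$
\widetilde Q:=\Big(1+\frac{6\eta}{b^2}\Big)^{-1/2}\frac{FQ}{(1+\eta s)^2}\in\cQ.
$$
We have $\cM(\widetilde Q)\le M:=\max\{1,\cM(FT_{wz})\}$ and $\widetilde Q(a)=\kappa_*/(a+b)+O(\eta)$, with a constant depending only on $b$. So $|\widetilde Q(a)|_V\ge1-O(\eta)$, and Proposition~\ref{key} gives $\exp(-\gamma M^2)=O(\epsilon^{1/4})$. For small $\epsilon$ this implies $M^2\ge\log(1/\epsilon)/(8\gamma)>1$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The gain $K=-10$ gives
$$
T=\frac{10(s+1)}{(s+2)(s+6)}=\frac{12.5}{s+6}-\frac{2.5}{s+2},
$$
whose impulse response has $L^1$-norm less than $4$. So $\cM(Q)\le4\kappa$ and $\cM(T_{wz})\le(1+16\kappa_*^2)^{1/2}<1.01$. This is (a). Part (c) is Proposition~\ref{filtered} with $\tau=0$.

For (b), the optimal value is at least $1$ by (\ref{estimate}). For $\kappa<\kappa_*$, Lemma~\ref{attain} gives a controller with $\cK(T_{wz})=1$. On the plant with weight $\kappa_*$ the same controller gives $\cK(T_{wz})\le\kappa_*/\kappa$, so the optimal value there is also $1$. A controller attaining it would satisfy (c) for all small $\epsilon$, which is impossible because its peak is finite.
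\end{proof}

\subsection{The full-state criterion}\label{sect_full}
The designs in \cite{AN20,AN23} use the channel $\Phi(K)=J^T(sI-A_{cl}(K))^{-1}J$ with $J=[I_n,0]^T$, which corresponds to $B=C=I_n$. To reach this case we make one corner of the resolvent dominate by a diagonal scaling, as in the example of \cite{LT}.

\begin{corollary}\label{cor}
For every $L>0$ there is a fourth-order plant with $B=C=I_4$, one control and one measurement, stabilized by $K_0=-10$, such that every minimizing sequence $K_i$ of {\rm(\ref{pure})} satisfies $\cM(\Phi(K_i))\ge L\,\cM(\Phi(K_0))$ for all large $i$.
\end{corollary}

\begin{proof}
Take $\kappa=\kappa_*$, and choose $\tau=\epsilon\le\epsilon_0$ with $c\sqrt{\log(1/\epsilon)}\ge2L$. Add to (\ref{P1}) a state $x_0$ with $\dot x_0=-x_0/\tau$, and replace $w$ by $x_0/\tau$. Use the coordinates $(x_0/\lambda,\ \lambda x_1,\ -\kappa_*\lambda x_2,\ x_3)$, and let $B=C=I_4$ in these coordinates. The stabilizing controllers do not change.

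For every $K$ and $\lambda>0$, the second and third entries of the first column of $\lambda^{-2}\Phi(K)$ form $FT_{wz}(K)$. For fixed $K$, each other entry is a fixed function in $\cR_1$ times a factor $O(1/\lambda)$. By Theorem~\ref{thm1}(a),(b) we can therefore fix $\lambda$ so large that $\cM(\Phi(K_0))\le2\lambda^2$ and $\inf_K\cK(\Phi(K))<(1+\epsilon)\lambda^2$. A minimizing sequence eventually has $\cK(FT_{wz}(K_i))\le1+\epsilon$, and Proposition~\ref{filtered} gives $\cM(\Phi(K_i))\ge\lambda^2\cM(FT_{wz}(K_i))\ge2L\lambda^2$.
\end{proof}

\section{Minimization under an $H_\infty$-constraint}\label{sect_mixed}

\subsection{A second-order plant}
For any $0<p<1$ consider program (\ref{mixed}) with the data
\begin{equation}\label{P2}
\left\{
\begin{array}{l}
\dot x_1=-x_1+w\\
\dot x_2=px_2+u
\end{array}\right.
\qquad y=x_1+x_2,\qquad z=-\beta x_2,\qquad W(s)=\frac\beta{s+1},
\end{equation}
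where $\beta=(1+p)e^{-p}$. Then $T_{wz}=WT$, and by Lemma~\ref{youla} the feasible closed loops are the functions $G$ with
\begin{equation}\label{feasible}
G\in\cR_2,\qquad G(p)=e^{-p},\qquad\|G\|_\infty\le1.
\end{equation}
The factor $s-p$ cancels in $K=-(s-p)T/(1-T)$, so $G$ is realized by a controller of order less than $\deg G$. One feasible point is
\begin{equation}\label{slater}
G_0(s)=e^{-p}\Big(\frac{2+p}{2+s}\Big)^2,\qquad\|G_0\|_\infty=e^{-p}(1+p/2)^2<1,\qquad\cM(G_0)=\frac2e\|G_0\|_\infty.
\end{equation}

\begin{theorem}\label{thm2}
Let $0<p<1$. There are $c,c_1,\gamma,\epsilon_0,n_0>0$, depending only on $p$, such that the following holds for program {\rm(\ref{mixed})} with the data {\rm(\ref{P2})}.
\begin{enumerate}
\item[(a)] The optimal value is $1/e$ and is not attained. A feasible controller of order at most one gives $\cM(T_{wz})<2/e$.
\item[(b)] For $0<\epsilon\le\epsilon_0$,
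$$
c\log\frac1\epsilon\le\inf\Big\{\cM(T_{wz}):\ K\mbox{ feasible},\ \cK(T_{wz})\le\frac{1+\epsilon}e\Big\}\le\gamma\log\frac1\epsilon.
$$
\item[(c)] For $n_K\ge n_0$ the optimal value $\mu(n_K)$ over controllers of order at most $n_K$ satisfies
$$
e^{-\gamma n_K}\le\mu(n_K)-1/e\le e^{-c_1n_K}.
$$
Every feasible controller of order at most $n_K$ with $\cK(T_{wz})\le\mu(n_K)+e^{-c_1n_K}$ has
$$
c\,n_K\le\cM(T_{wz})\le\gamma\,n_K.
$$
\end{enumerate}
\end{theorem}

\begin{remark}
The value of $\beta$ is only a normalization. After a change of time scale, the conditions $G(p)=q$ and $\|G\|_\infty\le1$ take the form (\ref{feasible}) for any $p>0$ and any $q\in(1/e,1)$.
\end{remark}

\subsection{The optimum is a pure delay}
The irrational function $e^{-s}$ has value $e^{-p}$ at $p$, $H_\infty$-norm $1$ and Kreiss norm $1/e$. Its impulse response is a Dirac mass. We show that nearly optimal closed loops have to imitate it over a wide band.

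\begin{proposition}\label{delay}
Let $G$ satisfy {\rm(\ref{feasible})} and put $d=\min\{p,1-p\}$. Then $\cK(G)\ge1/e$. If $\cK(G)\le(1+\epsilon)/e$ with $0<\epsilon<1/2$, then
$$
\cM(G)\ge\frac d{8\pi e}\log\frac1{2\epsilon}.
$$
\end{proposition}

\begin{proof}
The function $h(s)=e^sG(s)$ is bounded and holomorphic on the strip $0\le\xi\le1$. It satisfies $|h|\le1$ on $\xi=0$, $|h|\le e\cK(G)$ on $\xi=1$, and $h(p)=1$. Hadamard's three lines theorem gives $1\le(e\cK(G))^p$, which is the first assertion.

If $e\cK(G)\le1+\epsilon$, the harmonic function $v=1+\epsilon-\re h$ is nonnegative on the strip, and $v(p)=\epsilon$. On the line $\xi=p$, Harnack's inequality in discs of radius $d$ gives $|\nabla v|\le2v/d$. Hence $v(p+j\omega)\le\epsilon e^{2|\omega|/d}$, and
$$
\re h(p+j\omega)\ge\frac12\qquad\mbox{for }|\omega|\le\Omega:=\frac d2\log\frac1{2\epsilon}.
$$
With $g$ the impulse response of $G$, Fubini's theorem gives
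$$
\frac\Omega2\le\re\int_{-\Omega}^\Omega\Big(1-\frac{|\omega|}\Omega\Big)h(p+j\omega)\,d\omega
=\int_0^\infty g(t)\,e^{p(1-t)}\,\frac{4\sin^2(\Omega(t-1)/2)}{\Omega(t-1)^2}\,dt.
$$
The Fej\'er kernel on the right has integral $2\pi$ over $\mathbb R$, so the last expression is at most $2\pi e\,\cM(G)$.
\end{proof}

Conversely, the Kreiss norm of the delay can be approached at an exponential rate.

\begin{proposition}\label{construction}
There are $c_2,\gamma_4>0$ such that for every sufficiently large $N$ some $G_N$ of degree at most $\gamma_4N$ satisfies {\rm(\ref{feasible})} and $\cK(G_N)\le(1+e^{-c_2N})/e$.
\end{proposition}

\begin{proof}
The construction is given in Appendix~\ref{appB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The two propositions show that the optimal value is $1/e$. By Proposition~\ref{delay} a minimizer would have infinite peak. Together with (\ref{slater}) this proves (a).

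The lower bound in (b) follows from Proposition~\ref{delay}. For the upper bound take $G_N$ with $N=\lceil\log(1/\epsilon)/c_2\rceil$ and apply (\ref{estimate}).

For (c), the choice $N=\lfloor n_K/\gamma_4\rfloor$ gives $\mu(n_K)\le1/e+e^{-c_1n_K}$ with a suitable $c_1$. The controllers in the last assertion then satisfy $e\cK(T_{wz})\le1+\epsilon$ with $\epsilon=2e^{1-c_1n_K}$. Proposition~\ref{delay} and (\ref{estimate}) give
$$
\frac d{8\pi e}\log\frac1{2\epsilon}\le\cM(T_{wz})\le2(n_K+2),
$$
which proves that assertion. The same inequalities hold for every feasible controller of order at most $n_K$ and every $\epsilon\in(0,1/2)$ with $e\cK(T_{wz})\le1+\epsilon$. Solving for $\epsilon$ gives the lower bound on $\mu(n_K)-1/e$.
\end{proof}

\section{Conclusion}\label{sect_conclusion}
Minimization of the Kreiss system norm over controllers of unrestricted order admits no bound on the transient peak in terms of the plant alone. Under an $H_\infty$-constraint, the linear dependence on $n_K$ in (\ref{estimate}) is attained, up to a constant factor, by the best controllers for one plant of order two.

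The divergence is slow in terms of the accuracy $\epsilon$, and it is compatible with the good results reported in \cite{AN20,AN23} for low-order controllers. It shows that a restriction on the order, or a direct check of the peak, is needed as a safeguard.

In Theorem~\ref{thm1} the constant $b_0$ produced by the proof is very small, and $\kappa_*$ is defined by an extremal problem rather than by a formula. We have not determined whether the rate $\sqrt{\log(1/\epsilon)}$ is sharp, nor whether the family in Corollary~\ref{cor} can be replaced by a single plant.

\appendix

\section{}\label{appA}
We prove Lemma~\ref{attain}. Take $Q\in\cQ$ with $Q(a)=\kappa_*/(a+b)$. For $\eta>0$ put
$$
\psi(s)=\frac s{1+\eta s},\qquad Q_\eta(s)=\frac{Q(\eta+\psi(s))}{(1+\eta s)^2},\qquad m=\xi+\eta|s|^2.
$$
Then $\psi(s)=(m+j\omega)/|1+\eta s|^2$. By (\ref{rho}) the function $Q(\eta+\cdot)$ belongs to $\cQ$, so $|Q_\eta(s)|\le\rho(\psi(s))/m$. Since $1\le|1+\eta s|^2\le1+2\eta m$,
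$$
\rho(\psi(s))^2=\frac{\omega^2|1+\eta s|^{-2}+2bm+b^2|1+\eta s|^2}{|(1+\eta b)s+b|^2}
\le\frac{\omega^2+b^2+2b(1+b\eta)m}{|s+b|^2}.
$$
Multiplying by $(\xi/m)^2\le\xi/m\le1$ gives $\xi^2|Q_\eta|^2\le(1+b\eta)\rho^2$.

The map $\eta+\psi$ sends $\overline{\Cp}\cup\{\infty\}$ to a compact subset of $\Cp$. So $(s+b)^2Q_\eta$ is holomorphic near $\overline{\Cp}\cup\{\infty\}$, and its Taylor polynomials in the variable $(s-1)/(s+1)$ converge uniformly there. Moreover $Q_\eta(a)\to Q(a)$ as $\eta\to0$. Adding to such a polynomial a term $\alpha_1+\alpha_2/(s+1)$ with small real coefficients, we obtain $H_\eta\in\cR_0$ with
$$
H_\eta(a)=(a+b)^2Q(a),\qquad\|H_\eta-(s+b)^2Q_\eta\|_\infty\to0\quad(\eta\to0).
$$
By (\ref{small}), $H_\eta/(s+b)^2\in(1+o(1))\cQ$. For small $\eta$ the function $(\kappa/\kappa_*)H_\eta/(s+b)^2$ has the required properties. \hfill$\square$

\section{}\label{appB}
We prove Proposition~\ref{construction}. A quantity is called {\it negligible} if it is $O(e^{-cN})$ for some $c>0$, uniformly in $s$.

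\subsection{A band-limited delay}
Put $k(s)=(\pi N)^{-1/2}e^{s^2/N}$ and define the real entire functions
$$
\chi(s)=\int_{-N}^Nk(s-j\nu)\,d\nu=\int_{\omega-N}^{\omega+N}k(\xi+j\nu)\,d\nu,\qquad f(s)=e^{-s}\chi(s).
$$
For every real $\xi$ and $U\ge0$,
$$
\int_{\mathbb R}k(\xi+j\nu)\,d\nu=1,\qquad\int_{|\nu|\ge U}|k(\xi+j\nu)|\,d\nu\le e^{(\xi^2-U^2)/N}.
$$
Hence $f(p)-e^{-p}$ is negligible, and for all $s\in\mathbb C$
\begin{equation}\label{fbound}
|f(s)|\le\exp\Big(-\xi+\frac{\xi^2}N-\frac{\max\{|\omega|-N,0\}^2}N\Big).
\end{equation}
In particular $|f|\le1$ on the imaginary axis. We claim that
\begin{equation}\label{fkreiss}
\xi|f(s)|\le1/e+\mbox{negligible}\qquad(0\le\xi\le N/8).
\end{equation}
For $2\le\xi\le N/8$, (\ref{fbound}) gives $\xi|f|\le\xi e^{-7\xi/8}\le2e^{-7/4}<1/e$.

For $0\le\xi\le2$, let $\chi_1$ and $\chi_2$ be the integrals of $k(\xi+j\nu)$ over the parts of $|\nu|\le N/8$ inside and outside $[\omega-N,\omega+N]$. The integrand has argument $2\xi\nu/N\in[-1/2,1/2]$. So $\re(\chi_1\overline{\chi_2})\ge0$ and $|\chi_1|\le|\chi_1+\chi_2|$. Both $\chi-\chi_1$ and $\chi_1+\chi_2-1$ are negligible. Thus $|\chi|\le1+\mbox{negligible}$, and (\ref{fkreiss}) follows from $\xi e^{-\xi}\le1/e$.

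\subsection{Rational approximation}
In the coordinates $(\xi,\omega)$ consider the rectangles
\begin{gather*}
\Pi=[0,N/8]\times[-3N,3N],\\
\Pi_1=[-N/2,N/16]\times[-2N,2N],\qquad\Pi_2=[-N/2,N/4]\times[-4N,4N].
\end{gather*}
By (\ref{fbound}) we have $|f|\le e^{3N/4}$ on $\Pi_2$, and $|f|\le e^{-3N/64}$ on the closure of $\Pi_2\setminus\Pi_1$. Let $\Gamma$ be the left side of $\Pi_2$, oriented downwards, and put
$$
H(s)=\frac1{2\pi j}\int_\Gamma\frac{(\zeta+1)^2f(\zeta)}{\zeta-s}\,d\zeta.
$$
For $s\in\Pi$ replace $\Gamma$ by $\partial\Pi_2$, and for $s\in\overline{\Cp}\setminus\Pi$ replace it by $\partial\Pi_1$. The segments added or removed lie in the closure of $\Pi_2\setminus\Pi_1$, at distance at least $N/16$ from $s$, so their contribution is negligible. By Cauchy's formula,
\begin{equation}\label{cutoff}
H(s)-(s+1)^2f(s)\mathbf 1_\Pi(s)\quad\mbox{is negligible on }\overline{\Cp}.
\end{equation}

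The function $H$ is real and holomorphic off $\Gamma$, including at infinity. Use the variable $\vartheta=(s-N)/(s+N)$. As $\Gamma/N$ is a fixed segment in the open left half-plane, there is an absolute $r>1$ such that the set $\{s:|\vartheta|\le r\}$ is separated from $\Gamma$ by a fixed multiple of $N$. On this set $|H|\le e^N$ for large $N$. By Cauchy's estimates, a Taylor polynomial $H_N$ of $H$ in $\vartheta$, of degree $O(N)$, satisfies $|H_N-H|\le e^{-N}$ on $\overline{\Cp}$.

Let $\widetilde G=H_N/(s+1)^2\in\cR_2$. By (\ref{fbound}), (\ref{fkreiss}) and (\ref{cutoff}), the relations
$$
\widetilde G(p)=e^{-p},\qquad\|\widetilde G\|_\infty\le1,\qquad\cK(\widetilde G)\le1/e
$$
hold up to negligible errors. Multiplying $\widetilde G$ by $e^{-p}/\widetilde G(p)$ makes the first one exact and leaves the other two errors negligible. Finally, since $\|G_0\|_\infty<1$ in (\ref{slater}), there is a negligible $\alpha\ge0$ for which $G_N=(1-\alpha)\widetilde G+\alpha G_0$ satisfies (\ref{feasible}). This function has degree $O(N)$, and $\cK(G_N)-1/e$ is negligible. \hfill$\square$

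\end{document}
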